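\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\eps}{\epsilon}
\newcommand{\eapx}{e_{\mathrm{apx}}}
\newcommand{\edec}{e_{\mathrm{dec}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}

\title{How Many Dimensions Does Diffusion Noise Need?\\ An Exact Entropy-Based Answer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian mixtures and embedded discrete data, the number of steps of a diffusion sampler is controlled by the entropy $H$ of the latent component. The sampler nevertheless injects noise in all $d$ ambient directions. We ask what happens when all of its noise, in every run, comes from one $n$-dimensional subspace chosen without looking at the data. We prove that the smallest achievable worst-case total variation error in the law of the generated component is asymptotically $\erf\bigl(\frac H2\sqrt{1/n-1/d}\bigr)$. Thus the noise needs order $\min\{d,H^2\}$ dimensions, and the leading constant is determined at every accuracy. The upper bound is attained by the latent-posterior freezing sampler with an explicit noise law, and it tolerates $L^2$ score error. The lower bound holds for arbitrary noise laws on the subspace, arbitrary schedules, and all samplers that combine denoiser outputs linearly with bounded weights.
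\end{abstract}

\section{Introduction}

A diffusion sampler turns Gaussian noise into data by repeated denoising \cite{ho,ddim}. It consumes two resources, denoiser evaluations and noise, and convergence theory has concentrated on the first. Aghapour and Bayraktar \cite{ab} considered targets
\[
Z=U+\eps G_0,\qquad U=\mu_J,
\]
with a discrete latent index $J$. They showed that the number of steps can be taken linear in the Shannon entropy $H(J)$, up to logarithms, whatever the ambient dimension $d$. Their sampler still draws its noise from all of $\R^d$, although the choice of a component involves only $H(J)$ nats.

This suggests a question: can the noise ignore the dimension as well? Fix, once and for all, a subspace $V\subset\R^d$ of dimension $n$, independently of the data. Require every noise vector of every run to lie in $V$. How large must $n$ be for the generated component to have the right law? The Johnson--Lindenstrauss lemma suggests $n\asymp H$, since that many random directions preserve the geometry of $e^H$ centers.

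The answer is quadratic, and it can be computed exactly. Theorem~\ref{thm:exact} shows that, over targets with $H(J)\le H$, the minimax total variation error is
\begin{equation}\label{eq:law}
\erf\left(\frac H2\sqrt{\frac1n-\frac1d}\right)+o(1),\qquad H\to\infty,
\end{equation}
where $\erf(x)=2\Phi(\sqrt2x)-1$ and $\Phi$ is the standard normal distribution function. The minimum runs over schedules, noise laws on $V$, and linear update rules with bounded weights. The number of steps $K$ may be anywhere in the range $HL\ll K\ll\sqrt{nH}$, where $L$ is a logarithmic scale factor. Theorem~\ref{thm:finite} gives a non-asymptotic upper bound of the same order. Theorem~\ref{thm:many} shows that in high dimension polynomially many further steps can lower the required rank by at most a logarithmic factor.

The mechanism is a selection bias. A center $\mu_j$ is generated only if the noise points unusually far in its direction, and this is easier when $\mu_j$ has a long projection on $V$. The squared length of that projection has relative fluctuations of order $\sqrt{1/n-1/d}$. These multiply an exponent of size $H$. The main technical task is to show that no target suffers a larger bias, even though the sampler uses many noise vectors and processes them nonlinearly. We bound the relevant likelihood ratio by a quadratic form in the denoising residuals. The total energy of those residuals is about $2H$ at most, by the I-MMSE identity \cite{gsv}.

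\section{Related Work}

\paragraph{Entropy-based convergence guarantees.}
Dimension-free step bounds for Gaussian mixtures appear in \cite{lcw,abz,ab}. Reeves and Pfister \cite{rp} and Wainwright \cite{w} give general information-theoretic bounds on the discretization error. All of these use full-rank noise. The model and the update rule below are those of \cite{ab}. Parts (i) and (ii) of Lemma~\ref{lem:energy} are variants of estimates in \cite{ab,rp,w}, and we claim no novelty for them.

\paragraph{Samplers with restricted noise.}
Subspace and truncated diffusion samplers \cite{jing,kml} retain directions chosen to capture the data. Our subspace is unrelated to the data and typically contains only a fraction $n/d$ of its variance. Only the noise is restricted, and the denoiser moves the state out of $V$. Codebook models \cite{ddcm,hddcm} take their noise from a fixed list of vectors, and the authors of \cite{ddcm} ask for a theoretical account of their observations. Random selection from such a list is one way to produce low-rank noise. We optimize over all ways of doing so.

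\paragraph{Sampling by random subspaces.}
The closest mathematical work we know is that of Klartag and Regev \cite{kr}. They show that restriction to a random equator changes the measure of a subset of the sphere of measure $e^{-H}$ by a relative amount $O(H/d)$, and they iterate this estimate. Adding such fluctuations in quadrature from dimension $d$ down to $n$ already gives the scale $H\sqrt{1/n-1/d}$ for functions of a single random vector. Here the output depends on $K\gg H$ vectors from the same subspace. We obtain a bound with no loss in $K$, its exact constant, and a matching converse for a broad class of samplers.

Two devices in the proofs are borrowed. The auxiliary measure in Lemma~\ref{lem:lr} is a sequential form of the likelihood encoder \cite{scp}. The normal approximation in Lemma~\ref{lem:haar} follows Meckes's method for eigenfunctions of the Laplacian \cite{meckes}.

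\medskip
Section~\ref{sec:setup} defines the sampler and the class of competing schemes. Section~\ref{sec:analysis} states the results and proves the two main lemmas. The appendices complete the proofs.

\section{Problem Setup and Sampling Procedure}\label{sec:setup}

Let $J$ have law $\pi=(\pi_j)$ on a countable set, and let $Z=\mu_J+\eps G_0$ with $\eps\ge0$ and independent $G_0\sim\mathcal N(0,I_d)$. Let $X_t$ be $Z$ plus a Brownian motion at time $t$. As in \cite{ab}, we use the regularized SNR $\eta=1/(t+\eps^2)$ and stop at $\eta_{\max}=1/(\delta+\eps^2)$. The rescaled reverse process $\eta X_t$ has the law of
\[
Y_\eta=\eta U+B_\eta ,
\]
where $B$ is a Brownian motion independent of $J$. The posterior weights and the latent denoiser are
\[
w_j(\eta,y)\propto\pi_j\,e^{\ip{\mu_j}{y}-\eta\norm{\mu_j}^2/2},\qquad
M_\eta(y)=\sum_jw_j(\eta,y)\mu_j .
\]
The denoiser is obtained from the score by Tweedie's formula. We write $\mmse(\eta)=\E\norm{U-M_\eta(Y_\eta)}^2$.

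We attribute a terminal state to a component when that component holds most of the posterior mass. Thus $\phi(y)=j$ if $w_j(\eta_{\max},y)>1/2$, and $\phi(y)=\bot$ (failure) if there is no such $j$.

\paragraph{The update rule.}
Given bounds $H$ and $R$ on the entropy and the second moment, put
\[
\alpha=\frac{2H}R,\qquad L=\log\Bigl(1+\frac{\eta_{\max}}\alpha\Bigr),\qquad
\theta=e^{L/K}-1,\qquad \eta_k=\alpha\bigl((1+\theta)^k-1\bigr).
\]
Then $\eta_0=0$, $\eta_K=\eta_{\max}$, and $\Delta_k:=\eta_k-\eta_{k-1}=\theta(\eta_{k-1}+\alpha)$. In these coordinates the latent-posterior freezing sampler of \cite{ab} reads
\begin{equation}\label{eq:sampler}
\widetilde Y_0=0,\qquad
\widetilde Y_k=\widetilde Y_{k-1}+\Delta_k\widehat M_{k-1}(\widetilde Y_{k-1})+\sqrt{\Delta_k}\,\xi_k,\qquad
\widehat J=\phi(\widetilde Y_K).
\end{equation}
Here $\widehat M_k$ estimates $M_{\eta_k}$. The first step is the Gaussian initialization.

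\paragraph{The noise.}
Draw $V$ once from the uniform law $\nu$ on $n$-dimensional subspaces, where $K\le n\le d$. Within a run, let $S_k=\mathrm{span}(\xi_1,\dots,\xi_k)$ and generate
\begin{equation}\label{eq:noise}
\xi_k=g_k+r_ko_k .
\end{equation}
Given the past, the three ingredients are independent: $g_k$ is standard Gaussian on $S_{k-1}$, $r_k\ge0$ satisfies $r_k^2\sim\chi^2_{d-k+1}$, and $o_k$ is a uniform unit vector in $V\cap S_{k-1}^\perp$. Every $\xi_k$ lies in $V$.

\begin{lemma}\label{lem:cal}
The pair $(\xi,V)$ can equivalently be generated as follows. Draw $\xi_1,\dots,\xi_K$ independently from $\mathcal N(0,I_d)$. Then set $V=S_K\oplus W$, with $W$ a uniform $(n-K)$-dimensional subspace of $S_K^\perp$.
\end{lemma}

\begin{proof}
The law of $(V,o_1,\dots,o_K)$ is rotation invariant. It is therefore obtained by taking the span of the first $n$ columns, and the first $K$ columns, of a Haar orthogonal matrix. Without conditioning on $V$, the vector $o_k$ is uniform on the unit sphere of $S_{k-1}^\perp$, so $r_ko_k$ is standard Gaussian there. Columns $K+1,\dots,n$ span $W$.
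\end{proof}

If $V$ were redrawn for every sample, we would thus recover the usual sampler. Since it is drawn only once, the relevant error is
\begin{equation}\label{eq:err}
\Err=\E_V\,\TV\bigl(\mathrm{Law}(\widehat J\mid V),\pi\bigr).
\end{equation}

\paragraph{Competing schemes.}
Fix a constant $c_0\ge1$. A \emph{linear scheme} of rank $n$ with $K$ steps computes
\begin{equation}\label{eq:linear}
y_k=z_k+\sum_{l<k}c_{kl}M_{\eta_l'}(y_l)\quad(0\le k\le K),\qquad
z_k\in V,\qquad\sum_{l<k}|c_{kl}|\le c_0\eta_{\max},
\end{equation}
and returns $\widehat J=\phi(y_K)$. The $n$-dimensional subspace $V$, the vectors $z_k$, the weights $c_{kl}$ and the levels $\eta'_l$ may have any joint law that does not depend on the target. In particular, the noise need not be Gaussian, centered, independent across steps, or correctly scaled. The error is again \eqref{eq:err}.

The class contains \eqref{eq:sampler} with the exact denoiser. It also contains DDIM at every level of stochasticity, since there the unscaled state is a noise term plus a sub-convex combination of denoiser outputs. Negative weights, as in multistep solvers, are allowed. Keeping more than $V$ fixed between runs can only increase \eqref{eq:err}, by convexity.

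\section{Analysis of the Proposed Sampler}\label{sec:analysis}

Throughout, $C$ denotes a universal constant, $\Pi_S$ is the orthogonal projection on $S$, and
\[
\sigma:=\sqrt{1/n-1/d}.
\]

\begin{assumption}[Target]\label{ass:target}
We have $H(J)\le H$ with $H\ge1$, $\E\norm U^2\le R$, and $\Prb(\phi(Y_{\eta_{\max}})\ne J)\le\edec$.
\end{assumption}

\begin{remark}
The number $\edec$ is a property of the target: it measures whether the component can be read from a true sample. If $\eps=0$ and the centers are distinct, it can be taken to vanish as $\delta\to0$, and $\mu_{\widehat J}$ is the generated sample. If $\eps>0$, one adds a fresh residual $\eps G_0$ at the end. Our question concerns the noise that selects the component.
\end{remark}

\begin{assumption}[Learned denoiser]\label{ass:apx}
On the grid above,
\[
\sum_{k=1}^K\Delta_k\,\E\norm{M_{\eta_{k-1}}(Y_{\eta_{k-1}})-\widehat M_{k-1}(Y_{\eta_{k-1}})}^2\le\eapx .
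\]
\end{assumption}

The term $k=1$ accounts for initialization. It is at most $2\theta H$ if $\widehat M_0=0$.

\begin{theorem}\label{thm:finite}
Under Assumptions~\ref{ass:target} and \ref{ass:apx}, if $K\ge2L$ and $2K\le n\le d$, the sampler \eqref{eq:sampler}--\eqref{eq:noise} satisfies
\[
\Err\le CH\sqrt{\frac1n-\frac1d}+\sqrt{\frac{2HL}K+\frac\eapx4}+\edec .
\]
\end{theorem}

The first term is the cost of restricting the noise. It does not involve $K$, $R$ or $\eta_{\max}$.

Let $\Err^*$ be the infimum, over linear schemes of rank $n$ with $K$ steps, of the supremum of $\Err$ over targets in $\R^d$ that satisfy Assumption~\ref{ass:target} with $\edec=1/H$. In the next two theorems $H\to\infty$, all parameters other than $c_0$ may vary with $H$, and $R\eta_{\max}\ge8H$.

\begin{theorem}\label{thm:exact}
If $HL=o(K)$, $K^2=o(nH)$ and $n\le d$, then
\[
\Err^*=\erf\left(\frac H2\sqrt{\frac1n-\frac1d}\right)+o(1).
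\]
The sampler \eqref{eq:sampler}--\eqref{eq:noise} attains this upper bound. It does so even with a learned denoiser satisfying $\eapx=o(1)$, and with $K^2=o(nH)$ weakened to $K=o(n)$.
\end{theorem}

\begin{theorem}\label{thm:many}
If $d\ge H^3$, $\log K=o(H)$ and $n\log(KH)=o(H^2)$, then $\Err^*\to1$.
\end{theorem}

\paragraph{Proof sketch.}
The full proofs are in Appendices~\ref{app:finite}--\ref{app:lower}. For the upper bounds we reverse the order of generation. Draw $J$ and the exact path $Y$ first. Let $\xi$ be the noise that makes \eqref{eq:sampler} reproduce this path:
\begin{equation}\label{eq:planted}
\xi_k=a_k+\frac{B_{\eta_k}-B_{\eta_{k-1}}}{\sqrt{\Delta_k}},\qquad
a_k:=\sqrt{\Delta_k}\bigl(U-\widehat M_{k-1}(Y_{\eta_{k-1}})\bigr).
\end{equation}
Finally, set $V=S_K\oplus W$ as in Lemma~\ref{lem:cal}. Call the resulting law $P$. The residual $a_k$ is measurable with respect to $\mathcal F_{k-1}$, the $\sigma$-field generated by $J,\xi_1,\dots,\xi_{k-1}$.

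The problem becomes one of bounding the dependence between $J$ and $V$ under $P$, which is done by Lemma~\ref{lem:lr}. The variable $X$ in that lemma is asymptotically bounded by a conditionally normal variable with variance $v$ and mean $v/2$. Here $\sqrt{2v}$ is at most about $\sigma\sum_k\norm{a_k}^2$, whose expectation is at most about $2\sigma H$. Concavity of $\erf$ then gives \eqref{eq:law}.

For the lower bounds we take $e^H$ random centers on a sphere. By Lemma~\ref{lem:cand}, the generated center is nearly extreme along one of the vectors $z_k$. This raises its normalized squared projection on $V$ by about $\sqrt2\,\sigma H$ standard deviations, which a threshold test detects.

\begin{lemma}\label{lem:lr}
Let $b_k=\Pi_{S_{k-1}^\perp}a_k$ and $\lambda_k=\frac{d-k+1}{n-k+1}$. Then
\[
\TV(P_{J,V},\pi\otimes\nu)\le\E_P\bigl(1-e^{-X}\bigr)_+,\qquad
X:=\frac12\sum_{k=1}^K\bigl(\lambda_k\norm{\Pi_Vb_k}^2-\norm{b_k}^2\bigr).
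\]
\end{lemma}

\begin{proof}
Under a reference law $P_0$, let $(\xi,V)$ follow \eqref{eq:noise} and let $J\sim\pi$ be independent of it. Regard $a_k$ as a function of $(J,\xi_1,\dots,\xi_{k-1})$. By Lemma~\ref{lem:cal},
\[
\frac{dP}{dP_0}=\prod_kL_k,\qquad L_k=e^{\ip{a_k}{\xi_k}-\norm{a_k}^2/2}.
\]
Put $\Lambda_k=\E_{P_0}[L_k\mid J,V,\xi_1,\dots,\xi_{k-1}]$ and define $Q$ by $dQ/dP_0=\prod_k(L_k/\Lambda_k)$. Integrating out $\xi_K,\dots,\xi_1$ in turn shows that $Q$ is a probability measure with $Q_{J,V}=\pi\otimes\nu$. Moreover, $dP/dQ=\prod_k\Lambda_k$.

To compute $\Lambda_k$, first integrate over $g_k$. This gives $\Lambda_k=e^{-\norm{b_k}^2/2}\,\E e^{r_k\ip{\Pi_Vb_k}{o_k}}$, where $\Pi_Vb_k\in V\cap S_{k-1}^\perp$. The even moments of $r_k$ and of a coordinate of $o_k$ yield
\[
\E e^{r_k\ip{\Pi_Vb_k}{o_k}}
=\sum_{m\ge0}\frac{\norm{\Pi_Vb_k}^{2m}}{2^m\,m!}\prod_{i=0}^{m-1}\frac{d-k+1+2i}{n-k+1+2i}
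\le e^{\lambda_k\norm{\Pi_Vb_k}^2/2},
\]
because each factor in the product is at most $\lambda_k$. Hence $dP/dQ\le e^X$. The claim follows from $\TV(P,Q)=\E_P(1-dQ/dP)_+$.
\end{proof}

\begin{lemma}\label{lem:cand}
Let $u_1,\dots,u_N$ be unit vectors with $|\ip{u_i}{u_j}|\le\beta$ for $i\ne j$. Let $\pi$ be uniform and $\mu_j=\rho u_j$, where $\rho^2=8H/\eta_{\max}$. Put $\tau=8c_0H$ and $m=2\tau e^{2+2\tau\beta}$. If a linear scheme returns $j$, then for some $0\le k\le K$,
\begin{equation}\label{eq:cand}
\#\{i:\ip{u_i}{z_k}\ge\ip{u_j}{z_k}\}\le m .
\end{equation}
\end{lemma}

\begin{proof}
The weights $w_i(y)\propto e^{\rho\ip{u_i}y}$ do not depend on $\eta$. Set $h_k(i)=\rho^2\sum_{l<k}c_{kl}w_i(y_l)$, so that $\sum_i|h_k(i)|\le\tau$. By \eqref{eq:linear},
\[
\bigl|\rho\ip{u_i}{y_k}-\rho\ip{u_i}{z_k}-h_k(i)\bigr|\le\tau\beta\qquad\text{for all }i.
\]
Let $k$ be the first index with $w_j(y_k)\ge1/\tau$. It exists because $w_j(y_K)>1/2$, and by minimality $|h_k(j)|\le1$. At most $\tau$ indices $i$ have $|h_k(i)|>1$. Every other index counted in \eqref{eq:cand} satisfies
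\[
w_i(y_k)\ge e^{-2-2\tau\beta}w_j(y_k)\ge e^{-2-2\tau\beta}/\tau .
\]
Since the weights sum to one, there are at most $\tau e^{2+2\tau\beta}$ of these.
\end{proof}

\begin{remark}
Solving \eqref{eq:law} for a prescribed error $e_\star\in(0,1)$ gives
\[
\frac1n=\frac1d+\Bigl(\frac{2\erf^{-1}(e_\star)}H\Bigr)^2 .
\]
Up to logarithms, the step count improves on the ambient dimension once $d\gg H$. The noise can be confined to a vanishing fraction of the directions only when $d\gg H^2$.
\end{remark}

\begin{remark}
The tokenizer example in \cite{ab} has $H=32\log4096\approx266$ nats for $256\times256$ images, so $d=196{,}608$ with three color channels. At $n=d/2$ the leading term in \eqref{eq:law} is about $0.33$. This only evaluates an asymptotic worst-case formula, but it indicates that the two thresholds separate at realistic sizes.
\end{remark}

\section*{Limitations}
The exact formula is asymptotic and worst-case. The lower bounds do not cover subspaces or noise laws adapted to the target, or noise chosen by feedback from denoiser outputs. They count a terminal state with no dominant component as a failure. Our construction needs $n\ge2K$. For very large $K$, Theorem~\ref{thm:many} leaves open whether the factor $\log(KH)$ can really be gained.

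\appendix

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

We first bound the residuals, then reduce the error to Lemma~\ref{lem:lr}, and finally decompose $X$. Expectations are under $P$. Since $K\ge2L$, we have $\theta\le2L/K\le1$. Let $A=\sum_k\norm{a_k}^2$, and let $\gamma$ be the standard Gaussian law on $(\R^d)^K$.

\begin{lemma}\label{lem:energy}
The following bounds hold:
\begin{enumerate}
\item[(i)] $\E A\le2H+4\theta H+\eapx$;
\item[(ii)] $\KL(P_\xi\|\gamma)\le2\theta H+\eapx/2$;
\item[(iii)] $\E\max_k\norm{a_k}^2\le72\theta H+2\eapx$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=I(J;Y_{\eta_{\max}})\le H$. The I-MMSE identity \cite{gsv} states that $\int_0^{\eta_{\max}}\mmse(\eta)\,d\eta=2I$. We have $\Delta_1=\theta\alpha$ and $\Delta_k=(1+\theta)\Delta_{k-1}$, and $\mmse$ is nonincreasing. By orthogonality of conditional expectation,
\[
\E A\le\sum_k\Delta_k\mmse(\eta_{k-1})+\eapx\le\theta\alpha R+2(1+\theta)I+\eapx\le2I+4\theta H+\eapx .
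\]
This proves (i). The vector $\xi$ is in bijection with $(Y_{\eta_k})_{k\le K}$, whose last entry is sufficient for $J$. Hence
\[
\tfrac12\E A=\KL(P_{J,\xi}\|\pi\otimes\gamma)=I+\KL(P_\xi\|\gamma),
\]
which proves (ii).

For (iii), let $E_\eta=\sup_{\eta\le t\le\eta_{\max}}\norm{U-M_t(Y_t)}^2$. Doob's $L^2$ inequality for the martingale $M_t(Y_t)-M_\eta(Y_\eta)$ gives $\E E_\eta\le9\,\mmse(\eta)$. Since $E_\eta$ is nonincreasing, for every $k$,
\[
\Delta_k\norm{U-M_{\eta_{k-1}}(Y_{\eta_{k-1}})}^2\le\theta\Bigl(\alpha E_0+\int_0^{\eta_{\max}}E_\eta\,d\eta\Bigr).
\]
The right side has mean at most $36\theta H$. Now add the denoiser error, using $\norm{x+y}^2\le2\norm x^2+2\norm y^2$.
\end{proof}

By Lemma~\ref{lem:cal}, the conditional law of $V$ given $\xi$ is the same for the sampler and for $P$. Under $P$ the output is $\phi(Y_{\eta_{\max}})$. Also, $\Err$ is the distance between the sampler's law of $(\widehat J,V)$ and $\pi\otimes\nu$. The triangle inequality, Pinsker's inequality and Lemma~\ref{lem:lr} therefore give
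\begin{equation}\label{eq:reduce}
\Err\le\sqrt{\theta H+\eapx/4}+\edec+\E(1-e^{-X})_+ .
\end{equation}
If $n=d$, then $X=0$, so assume $n<d$. We need two facts about random directions.

\begin{lemma}\label{lem:dir}
Let $G\sim\mathcal N(0,I_D)$ with $D\ge2$, let $b\in\R^D$, and put $o=(b+G)/\norm{b+G}$. For every $x\in\R^D$,
\[
D\,\E\ip xo^2\le\norm x^2+\ip xb^2,\qquad D^2\,\E\ip xo^4\le C\norm x^4(1+\norm b^4).
\]
\end{lemma}

\begin{proof}
By symmetry, $\E oo^\top$ has an eigenvalue $p$ along $b$ and the eigenvalue $(1-p)/(D-1)$ on $b^\perp$. The Poisson representation of the noncentral $\chi^2$ law gives $p=\E\frac{1+2\mathsf P}{D+2\mathsf P}$ with $\mathsf P\sim\mathrm{Poisson}(\norm b^2/2)$. Thus $1\le Dp\le1+\norm b^2$, which proves the first bound.

For a unit vector $x$ we have $\ip xo^2\le\ip x{b+G}^2/\norm{\Pi_{x^\perp}(b+G)}^2$. The denominator is independent of the numerator and stochastically dominates $\chi^2_{D-1}$. For $D\ge6$ its inverse square therefore has mean at most $1/((D-3)(D-5))$, and the second bound follows. For $D\le5$ that bound is trivial.
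\end{proof}

\begin{lemma}\label{lem:haar}
Let $W$ be a uniform $p$-dimensional subspace of $\R^D$, with $\kappa=p/D\in(0,1)$. Let $T\ne0$ be positive semidefinite of rank at most $K$. Put
\[
F=\tr\bigl((\Pi_W-\kappa I)T\bigr),\qquad v=\frac{2\kappa(1-\kappa)}D\norm T_F^2 .
\]
Then $\E F^2\le v$. If $K/D\to0$ and $\min\{p,D-p\}\to\infty$, then $F/\sqrt v$ converges to $\mathcal N(0,1)$ in Kolmogorov distance, uniformly in $T$.
\end{lemma}

The proof is in Appendix~\ref{app:haar}.

\paragraph{Decomposition of $X$.}
Put $D_l=d-l+1$ and $\kappa=\frac{n-K}{d-K}$. For $k\le l\le K+1$ let $b_{kl}=\Pi_{S_{l-1}^\perp}a_k$. Thus $b_{kk}=b_k$, and we write $\bar b_k=b_{k,K+1}$. We have
\[
\norm{\Pi_Vb_k}^2=\norm{b_k}^2-\norm{\bar b_k}^2+\norm{\Pi_W\bar b_k}^2,\qquad
\lambda_k-1=\frac{\lambda_k(d-n)}{D_k},\qquad 1-\kappa=\frac{d-n}{D_{K+1}} .
\]
Consequently,
\[
\lambda_k\norm{\Pi_Vb_k}^2-\norm{b_k}^2
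=\lambda_k(d-n)\Bigl(\frac{\norm{b_k}^2}{D_k}-\frac{\norm{\bar b_k}^2}{D_{K+1}}\Bigr)
+\lambda_k\bigl(\norm{\Pi_W\bar b_k}^2-\kappa\norm{\bar b_k}^2\bigr).
\]
Let $o_l$ be the direction of $\Pi_{S_{l-1}^\perp}\xi_l$, so that $\norm{b_{k,l+1}}^2=\norm{b_{kl}}^2-\ip{b_{kl}}{o_l}^2$. Telescoping the first bracket over $l$ gives $X=\sum_{l=1}^KX_l+F$, where
\begin{align*}
X_l&=\sum_{k\le l}\omega_{kl}\bigl(D_l\ip{b_{kl}}{o_l}^2-\norm{b_{kl}}^2\bigr),&
\omega_{kl}&=\frac{\lambda_k(d-n)}{2D_l(D_l-1)},\\
F&=\tr\bigl((\Pi_W-\kappa I)T\bigr),&
T&=\frac12\sum_k\lambda_k\bar b_k\bar b_k^\top .
\end{align*}
Since $K\le n/2$, we have $\omega_{kl}\le4\sigma^2$. Set $s=\sigma A$ and $q=\sigma\max_k\norm{a_k}^2\le s$.

Given $\mathcal F_{l-1}$, the vector $o_l$ is as in Lemma~\ref{lem:dir}, in the space $S_{l-1}^\perp$ and with $b=b_l$. Also $\ip{b_{kl}}{b_l}=\ip{b_k}{b_l}$. Let $\Xi=\sum_l(X_l-\E[X_l\mid\mathcal F_{l-1}])$. The first bound of that lemma gives
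\begin{equation}\label{eq:dec}
X\le\Theta+\Xi+F,\qquad\Theta:=\sum_{k\le l}\omega_{kl}\ip{b_k}{b_l}^2\le4s^2 .
\end{equation}
The second bound and Minkowski's inequality control the predictable quadratic variation:
\begin{equation}\label{eq:qv}
\langle\Xi\rangle\le C\sigma^4A^2\Bigl(K+\sum_l\norm{a_l}^4\Bigr)\le Cs^2\Bigl(\frac Kn+sq\Bigr).
\end{equation}
Lenglart's inequality says that $\Prb(|\Xi|>t)\le\Prb(\langle\Xi\rangle>t^2)+t^{-2}\E\min\{\langle\Xi\rangle,t^2\}$. Integrating over $0<t<1$ yields
\begin{equation}\label{eq:leng}
\E\min\{1,|\Xi|\}\le3\,\E\min\{1,\langle\Xi\rangle^{1/2}\}\le C\,\E s .
\end{equation}
Finally, apply Lemma~\ref{lem:haar} in $S_K^\perp$, conditionally on $\mathcal F_K$. Since $\lambda_k\le1/\kappa$,
\begin{equation}\label{eq:v}
\E[F^2\mid\mathcal F_K]\le v=\frac{\kappa(1-\kappa)}{2(d-K)}\sum_{k,l}\lambda_k\lambda_l\ip{\bar b_k}{\bar b_l}^2
\le\frac{(d-n)A^2}{2(n-K)(d-K)}\le2s^2 .
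\end{equation}
Combining \eqref{eq:dec}, \eqref{eq:leng} and \eqref{eq:v},
\[
\E(1-e^{-X})_+\le\E\min\{1,4s^2\}+\E\min\{1,|\Xi|\}+\E|F|\le C\sigma\,\E A .
\]
The theorem is trivial if $\eapx\ge4$. Otherwise $\E A\le10H$ by Lemma~\ref{lem:energy}, and \eqref{eq:reduce} completes the proof. \qed

\section{Proof of the upper bound in Theorem~\ref{thm:exact}}\label{app:upper}

Since $L\ge\log5$, the hypotheses give $H=o(K)$, $K=o(n)$ and $\theta H\to0$. Take any sequence of admissible targets, and pass to a subsequence along which $\sigma H\to x\in[0,\infty]$. The case $x=\infty$ is trivial, and $x=0$ follows from Theorem~\ref{thm:finite}. So let $0<x<\infty$. Then $d-n=\sigma^2nd\to\infty$.

Lemma~\ref{lem:energy} gives $\E s\le2x+o(1)$ and $\E q\to0$. By \eqref{eq:qv} and the first inequality in \eqref{eq:leng}, $\Xi\to0$ in probability.

Let $\mathsf G$ and $\bar{\mathsf G}$ be the Gram matrices of $(b_k)$ and $(\bar b_k)$. Their Frobenius norms are at most $A$. Uniformly in $k$ and $l$, we have $\omega_{kl}\sim\sigma^2/2$ and $\lambda_k\kappa\to1$. Hence
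\[
\Theta=(1+o(1))\frac{\sigma^2}4\Bigl(\norm{\mathsf G}_F^2+\sum_k\norm{b_k}^4\Bigr),\qquad
v=(1+o(1))\frac{\sigma^2}2\norm{\bar{\mathsf G}}_F^2 .
\]
Here $\sigma^2\sum_k\norm{b_k}^4\le sq=o_P(1)$. The difference $\mathsf G-\bar{\mathsf G}$ is the Gram matrix of $(\Pi_{S_K}b_k)$. Its Frobenius norm is therefore at most its trace,
\[
f=\sum_l\sum_{k\le l}\ip{b_{kl}}{o_l}^2 .
\]
By Lemma~\ref{lem:dir}, the predictable compensator of this sum over $l$ is at most $A(K+A)/(d-K)=o_P(H)$. Lenglart's inequality gives $f=o_P(H)$, that is, $\sigma f=o_P(1)$. We conclude that $\Theta=v/2+o_P(1)$, and so
\[
X\le v/2+F+o_P(1).
\]

The function $y\mapsto(1-e^{-y})_+$ is nondecreasing, bounded and Lipschitz. We may therefore drop the $o_P(1)$ term and apply Lemma~\ref{lem:haar} conditionally on $\mathcal F_K$. With $g$ an independent standard normal variable,
\[
\E(1-e^{-X})_+\le\E\bigl(1-e^{-v/2-\sqrt v\,g}\bigr)_++o(1)=\E\erf\bigl(\sqrt{v/8}\bigr)+o(1).
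\]
The equality is the formula for $\TV(\mathcal N(\sqrt v,1),\mathcal N(0,1))$. By \eqref{eq:v}, $\sqrt{v/8}\le(1+o(1))s/4$. Since $\erf$ is increasing and concave on $[0,\infty)$, the right side is at most $\erf(x/2)+o(1)$. Now apply \eqref{eq:reduce}. \qed

\section{Proof of the lower bounds}\label{app:lower}

We prove the lower bound in Theorem~\ref{thm:exact} together with Theorem~\ref{thm:many}. Set $r=K+1$ in the first case and $r=n$ in the second. In the first case we may pass to a subsequence with $\sigma H\to x\in(0,\infty]$, since there is nothing to prove when $x=0$. Then $n=O(H^2)$, $K=o(H^{3/2})$ and $d-n\to\infty$.

Let $\beta=\sqrt{6H/d}$, and let $m$ be as in Lemma~\ref{lem:cand}, so that $\log m=O(\log H+H\sqrt{H/d})$. In both cases,
\begin{equation}\label{eq:regime}
H+r=o(d),\qquad\log(Km)=o(H),\qquad r\log(Km)=o(H^2).
\end{equation}
In the first case the last relation uses $KH\sqrt{H/d}\le H^2K/\sqrt{nH}$. In the second it uses $m=O(H)$.

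\paragraph{The target.}
Let $N=\lfloor e^H\rfloor$, and let $u_1,\dots,u_N$ be independent uniform unit vectors. Take the target of Lemma~\ref{lem:cand}. Its entropy is at most $H$, and $\rho^2\le R$. Since $\Prb(|\ip{u_i}{u_j}|>\beta)\le2e^{-d\beta^2/2}$, all these inner products are at most $\beta$ in absolute value with probability at least $1-e^{-H}$. Call such a code \emph{good}.

If $w_J\le1/2$, then $\sum_{i\ne J}\sqrt{w_i/w_J}\ge1$. Markov's inequality thus bounds the decoding error of a good code by
\[
\max_j\sum_{i\ne j}e^{-\eta_{\max}\norm{\mu_i-\mu_j}^2/8}\le Ne^{-2H(1-\beta)}\le1/H
\]
for large $H$. So good codes are admissible targets.

Condition on all the random choices of the scheme, which are independent of the code. Fix an $r$-dimensional subspace $S\subset V$ containing $z_0,\dots,z_K$. The estimates below are uniform in these choices. Define
\[
\ell_S(u)=-\log\bigl(1-\norm{\Pi_Su}^2\bigr),\qquad\ell_0=-\log(1-r/d),
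\]
and define $\ell_V$ in the same way. The variable $\norm{\Pi_Su_1}^2$ has mean $r/d$ and variance at most $2r/d^2$. By \eqref{eq:regime},
\begin{equation}\label{eq:typ}
\ell_S(u_1)=\ell_0+o_P(H/d).
\end{equation}

\paragraph{The generated center has a long projection on $S$.}
Fix $\zeta\in(0,1/4)$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:long}
\widehat J=\bot\qquad\text{or}\qquad\ell_S(u_{\widehat J})\ge\ell_0+(2-4\zeta)H/d .
\end{equation}
Call $j$ a \emph{$k$-candidate} if \eqref{eq:cand} holds. There are at most $m$ of them for each $k$, and none if $z_k=0$, because $m<N$. For $z_k\ne0$ put $t_j=\ip{u_j}{z_k}/\norm{z_k}$ and $t_*=\sqrt{2(1-\zeta)H/d}$.

The density of $t_j$ is proportional to $(1-t^2)^{(d-3)/2}$, with normalizing factor of order $\sqrt d$. Integrating it over $[t_*,t_*+d^{-1/2}]$ gives $\Prb(t_j\ge t_*)\ge e^{-(1-\zeta+o(1))H}$. The number of such indices is therefore binomial with mean at least $e^{(\zeta-o(1))H}$. By Chebyshev's inequality and \eqref{eq:regime}, with probability $1-o(1)$ this number exceeds $m$ for every $k$ with $z_k\ne0$. On that event every $k$-candidate has $t_j\ge t_*$.

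Next write $1-\norm{\Pi_Su_j}^2=(1-t_j^2)(1-\Psi_j)$. Here $\Psi_j$ is the squared norm of the projection of a uniform unit vector in $\R^{d-1}$ on $r-1$ coordinates. It is independent of $(t_i)_{i\le N}$, and hence of the set of $k$-candidates. The lower-tail bound of \cite[Lemma 2.2]{dg} gives
\[
\Prb\Bigl(\Psi_j<\frac{r-1-y}{d-1}\Bigr)\le e^{-y^2/(4r)},\qquad y>0 .
\]
Take $y=\zeta H$ and a union bound over the at most $(K+1)m$ candidates. By \eqref{eq:regime}, with probability $1-o(1)$ all of them satisfy
\[
\ell_S(u_j)\ge t_*^2-\log\frac{d-r+\zeta H}{d-1}
\ge\ell_0+t_*^2-\frac{\zeta H}{d-r}-\frac1{d-1}\ge\ell_0+(2-4\zeta)\frac Hd .
\]
Lemma~\ref{lem:cand} now proves \eqref{eq:long}.

\paragraph{The rest of $V$ is unbiased.}
Apply to the whole code an independent Haar orthogonal map that fixes $S$ pointwise. This preserves the law of the code. Because $z_k\in S$, it transforms each $y_k$ by the same map, and it leaves $\widehat J$ and every $\Pi_Su_j$ unchanged. Consequently, given $\widehat J\ne\bot$,
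\[
\ell_V(u_{\widehat J})=\ell_S(u_{\widehat J})+\Gamma,\qquad
e^{-\Gamma}\sim\mathrm{Beta}\Bigl(\frac{d-n}2,\frac{n-r}2\Bigr),
\]
with $\Gamma$ independent of $\ell_S(u_{\widehat J})$. The same representation holds for $u_1$. If $r=n$, we read $\Gamma=0$.

\paragraph{The test.}
Let $\Gamma_0=-\log\frac{d-n}{d-r}$ and
\[
\mathcal A=\{j:\ell_V(u_j)\le\ell_0+\Gamma_0+H/d\}.
\]
This set depends only on $V$ and the code. The average of $\Err$ over codes is therefore at least $\Prb(1\in\mathcal A)-\Prb(\widehat J\in\mathcal A)$.

In the setting of Theorem~\ref{thm:many}, $\Gamma=\Gamma_0=0$. The difference then tends to $1$ by \eqref{eq:typ} and \eqref{eq:long}.

In the setting of Theorem~\ref{thm:exact}, both Beta parameters diverge, so $e^{-\Gamma}$ is asymptotically normal. Its mean is $e^{-\Gamma_0}$, and its variance divided by its squared mean is
\[
\frac{2(n-r)}{(d-n)(d-r+2)}\sim\frac2{\sigma^2d^2}\to0 .
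\]
Hence $\sigma d\,(\Gamma-\Gamma_0)/\sqrt2$ converges in law to $\mathcal N(0,1)$. By \eqref{eq:typ} and \eqref{eq:long},
\[
\Prb(1\in\mathcal A)\to\Phi\bigl(x/\sqrt2\bigr),\qquad
\limsup\Prb(\widehat J\in\mathcal A)\le\Phi\bigl(-(1-4\zeta)x/\sqrt2\bigr).
\]
As $\zeta\downarrow0$, the difference of the two bounds tends to $\erf(x/2)$.

Codes that are not good contribute at most $e^{-H}$ to the average. So for each scheme some good code attains the asserted bound, up to $o(1)$. \qed

\section{Proof of Lemma~\ref{lem:haar}}\label{app:haar}

Write $\Pi=\Pi_W$ and $E_{ij}=e_ie_j^\top-e_je_i^\top$. Let $\partial_{ij}$ be differentiation at $t=0$ along $\Pi\mapsto e^{tE_{ij}}\Pi e^{-tE_{ij}}$. Then $\partial_{ij}F=\tr([E_{ij},\Pi]T)$. Using $\sum_{i<j}E_{ij}^2=-(D-1)I$ and $\sum_{i<j}E_{ij}\Pi E_{ij}=\Pi-pI$, we find
\[
\sum_{i<j}\partial_{ij}^2F=-2DF,\qquad
\sum_{i<j}(\partial_{ij}F)^2=2\norm{[\Pi,T]}_F^2=4\tr\bigl(\Pi T(I-\Pi)T\bigr).
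\]
By rotation invariance, $\E\,\partial_{ij}(h(F)\,\partial_{ij}F)=0$ for every smooth $h$. Summing over $i<j$ gives
\begin{equation}\label{eq:stein}
\E[Fh(F)]=\E[\Upsilon h'(F)],\qquad\Upsilon:=\frac2D\tr\bigl(\Pi T(I-\Pi)T\bigr).
\end{equation}
Take $h(y)=y$. Since $\E\Pi=\kappa I$, Jensen's inequality yields
\[
\E F^2=\frac2D\Bigl(\kappa\norm T_F^2-\E\norm{T^{1/2}\Pi T^{1/2}}_F^2\Bigr)\le v .
\]

For the normal approximation we may assume $\kappa\ge1/2$, because replacing $W$ by $W^\perp$ only changes the sign of $F$. Let $\Pi'$ be the compression of $\Pi$ to the range of $T$. For a fixed unit vector $u$, concentration on the sphere gives $\Prb(|\norm{\Pi u}^2-\kappa|>t)\le2e^{-Dt^2/C}$. A $1/4$-net of size at most $9^K$ then shows that $\norm{\Pi'-\kappa I}_{\mathrm{op}}\to0$ in $L^2$.

Let $T$ have nonzero eigenvalues $\gamma_i$ with unit eigenvectors $f_i$, and put
\[
\Omega=\tr\bigl(T(I-\Pi)T\bigr)=\sum_i\gamma_i^2\norm{(I-\Pi)f_i}^2 .
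\]
Each $\norm{(I-\Pi)f_i}^2/(1-\kappa)$ has mean $1$ and variance at most $2/(D-p)$. Hence $\Omega/((1-\kappa)\norm T_F^2)\to1$ in $L^2$. The matrix $T(I-\Pi)T$ is positive semidefinite and supported on the range of $T$, so
\[
|D\Upsilon/2-\kappa\Omega|\le\norm{\Pi'-\kappa I}_{\mathrm{op}}\,\Omega .
\]
By the Cauchy--Schwarz inequality, $\E|\Upsilon/v-1|\to0$ uniformly in $T$.

By \eqref{eq:stein}, the characteristic function $\varphi$ of $F/\sqrt v$ satisfies $|\varphi'(t)+t\varphi(t)|\le|t|\,\E|\Upsilon/v-1|$. Therefore $\varphi(t)\to e^{-t^2/2}$ along every sequence of matrices $T$. The limit law is continuous, so the convergence holds in Kolmogorov distance, uniformly in $T$. \qed

\end{document}
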